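# An $\Omega(n/\ln^2 n)$ Iteration Lower Bound for the Large-Step Logarithmic Barrier Function Algorithm under Every Damping Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

When the barrier parameter of a linear program with $n$ variables is divided by $1+\eta$, the classical logarithmic barrier method returns to the central trajectory in $O(\eta^2n)$ damped Newton steps. We show that no choice of step lengths in $(0,1]$ improves this by more than a squared logarithm. For $0<\eta\le1$ and $\eta^2n$ sufficiently large, we construct a linear program on which every such choice needs $\Omega(\eta^2n/\ln^2(\eta^2n))$ steps from a point of the central trajectory.

It follows that Tone's algorithm can need $\Omega(n/\ln^2n)$ iterations to reduce the gap by a fixed fraction, whichever function selects its step length in $(0,1]$. This happens if its parameter is $\rho=\theta n$ with a fixed $\theta>1$, and also if it is given the optimal value. The bound concerns one reduction of the barrier parameter. Steps longer than the full Newton step are not covered.

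**Keywords:** Linear programming, interior point algorithm, barrier function, damped Newton method, step length, lower bound

## 1. Introduction

Logarithmic barrier methods that reduce the barrier parameter slowly need $O(\sqrt n)$ Newton steps to halve the duality gap. For the methods of Roos and Vial [11] and Gonzaga [6], which reduce it by a constant factor at once, the bound is $O(n)$. Better bounds for large reductions have been obtained by changing the search direction (Peng, Roos and Terlaky [9], Ai and Zhang [1]) or by giving up Newton steps (Jiang, Kyng and Zöcklein [7]).

Tone [13] observed that the barrier direction coincides with the direction of Ye's potential reduction algorithm [14] when the barrier parameter is the current gap divided by $\rho$. With $\rho=n+\nu\sqrt n$ and $\nu$ a constant, he obtained the $\sqrt n$ bound. His concluding remarks make three further points:

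- For $\rho$ a larger multiple of $n$, the analysis gives only the linear bound.
- If the optimal value is supplied, the algorithm never takes a dual step.
- Other "substitute functions" might be used to select the step length.

Together these remarks raise a question. Is the linear bound a defect of the line search, which a better substitute function would remove, or does it belong to the Newton direction itself?

The lower bounds known to us do not decide this. Powell [10] showed that Karmarkar's algorithm with a particular line search can take a number of iterations proportional to $n$. Todd and Ye [12] proved an $\Omega(n^{1/3})$ bound for a wide class of long-step primal-dual methods. The examples of Bertsimas and Luo [3] and of Deza, Nematollahi and Terlaky [5] concern the sharpness of the $\sqrt n$ bounds. The exponential bound of Allamigeon, Benchimol, Gaubert and Joswig [2] accumulates over an enormous range of the barrier parameter.

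We prove that, for step lengths in $(0,1]$, the linear bound belongs to the direction, up to a factor $\ln^2 n$. A single linear program defeats all damping rules at once. A rule may know the whole problem, go arbitrarily close to the boundary, and increase the barrier function. It may also change the barrier parameter at every iteration, provided the parameter stays at or below its reduced value. The result includes primal affine scaling with unrestricted step lengths.

Three ideas come from earlier work. The polygon approximating a smooth curve is from [10]. Repeated constraints are used to steer the central trajectory as in [5]. The tendency of iterates near the boundary to stay there was studied by Megiddo and Shub [8].

A polygon alone does not give our bound, because a rule can move away from it by taking short steps for a while. We therefore add groups of constraints, called gates, at all scales. Passing a gate in too few steps creates a linearization error, and these errors press the iterates toward the gates of the next finer scale.

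## 2. Problem and Barrier Functions

We consider

$$\langle P\rangle\quad \min\{c^Tx : Ax=b,\ x\ge0\}$$

with $n$ variables and optimal value $z^{op}$. Both $\langle P\rangle$ and its dual are assumed to have interior feasible solutions. We write $e$ for the vector of ones, $X=\mathrm{diag}(x)$, and $P_x$ for the orthogonal projection onto the null space of $AX$. The barrier function

$$f(x,\mu)=\frac{c^Tx}{\mu}-\sum_{j=1}^n\ln x_j \tag{2.1}$$

has a unique minimizer $x(\mu)$ on the feasible region, and these points form the central trajectory. Put

$$p(x,\mu)=P_x\left(\frac{Xc}{\mu}-e\right). \tag{2.2}$$

A *damped Newton step* replaces $x$ by $x-\beta Xp>0$, where $0<\beta\le1$. The *centering condition* is $\|p\|<1$.

The step length $\bar\beta=1/(1+\|p\|_\infty)$ lowers $f$ by at least $\|p\|-\ln(1+\|p\|)$ ([11]; [13, Lemma 2]). For $\mu=\mu^0/(1+\eta)$ one has [4, Section 11.5]

$$f(x(\mu^0),\mu)-f(x(\mu),\mu)\le n(\eta-\ln(1+\eta))\le \eta^2n/2 .$$

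Hence at most $2\eta^2n$ damped steps lead from $x(\mu^0)$ to the centering condition for $\mu$. This is the bound that we will nearly match.

Tone's algorithm keeps a lower bound $\underline z\le z^{op}$ and sets

$$\mu=(c^Tx-\underline z)/\rho. \tag{2.3}$$

If $\|p\|\ge0.4$, it takes a *primal step* along $-Xp$. Otherwise it takes a *dual step*, which raises $\underline z$.

## 3. Algorithm and Complexity

The following scheme contains all the methods that we consider.

**[Algorithm B]**

Given $\mu^0>0$ and $0<\eta\le1$, start from $x^0=x(\mu^0)$. At each iterate $x$, choose any $\beta$ and $\tau$ with

$$0\le\beta\le1,\qquad \tau\ge\beta(1+\eta)/\mu^0, \tag{3.1}$$

and move to

$$x^+=x+Xh,\qquad h=P_x(\beta e-\tau Xc). \tag{3.2}$$

The only further requirement is $x^+>0$.

The choice $\tau=\beta/\mu$ gives a damped Newton step for any $\mu\le\mu^0/(1+\eta)$. The choice $\beta=0$ gives an affine scaling step of any feasible length.

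The *path* is the polygonal line through the iterates. An initial part of a step is again a step of the form (3.1)–(3.2), so statements about steps apply to all points of the path. The symbol $\Delta$ denotes the change in a step.

**[Example]**

We use absolute constants $i_0,C_1,M,C_2$. They are positive integers, fixed in this order, each sufficiently large in terms of the earlier ones. The letter $C$ denotes positive absolute constants that do not depend on $C_1,M,C_2$. Put

$$U=\frac{16}{\eta},\quad W=\lfloor n/3\rfloor,\quad \mu^0=\frac UW,\quad F=\frac W{U^2},$$

$$H=\lceil\ln F\rceil,\quad D=10^4H,\quad K=\left\lfloor \frac{F}{C_2D}\right\rfloor .$$

Thus $F$ is of the order of $\eta^2n$. We assume that it is sufficiently large.

The *grid* consists of the multiples of $1/K$ in $[-1,1]$. Let $\omega_i=4^i/K$. The *levels* are $i=i_0,\dots,i_1$, where $i_1$ is the largest integer with $F\omega_{i_1}\le4C_1K$. There are at most $H$ levels. With $\Lambda_i=MD\omega_i$, we have

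$$F>C_1K/\omega_{i_1},\qquad F\Lambda_i\le4C_1MDK,\qquad \Lambda_i\le1/100. \tag{3.3}$$

The free variables are $u$, $v$, and one variable $w_g$ for each gate $g$ defined below. Write

$$\delta=v-u^2,\qquad \gamma(t)=v-2tu+t^2=\delta+(u-t)^2 .$$

For fixed $t$, the function $\gamma(t)$ is affine in $(u,v)$. We minimize $v/U-u$ subject to the following constraints.

1. *Walls.* For each grid point $t$, require $\gamma(t)-1/(4K^2)\ge0$.

2. *Gates.* For each level $i$ and each odd multiple $t$ of $D\omega_i$ in $[-1,1]$, there is a gate with *site* $t$, *width* $\omega=\omega_i$, and its own variable $w$. Put $q=2^i$, so that $q^2=K\omega$, and put $\zeta=1-\gamma(t)/\omega^2$. The gate consists of $q^2$ copies of each of $2+w\ge0$ and $2-w\ge0$, together with the $q$ *blades*
$$w-2\lambda\zeta+\lambda^2\ge0,\qquad \lambda=\frac{q+1}{2q},\frac{q+2}{2q},\dots,1. \tag{3.4}$$

3. *Ballast.* There are $W$ copies of $U-u\ge0$.

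4. *Padding.* Copies of $1\ge0$ bring the number of constraints to $n$. The walls and gates together have at most $4K$ constraints, so this is possible.

Let $x_1,\dots,x_n$ be the left-hand sides. They are affine functions of the free variables and determine them. The example is therefore a problem $\langle P\rangle$ with $c^Tx=v/U-u$.

The walls give $v>0$ and $v\ge2|u|-1$, so the level sets of the objective are bounded and $x(\mu)$ exists. They also give $\delta>0$ whenever $|u|\le1$. The point $u=U$, $v=2U$, $w_g=1$ is feasible, and hence

$$-U\le z^{op}\le2-U. \tag{3.5}$$

The walls and gates are symmetric under $u\to-u$. The remaining terms $-u/\mu^0-W\ln(U-u)$ of $f$ are stationary at $u=0$. Therefore $u=0$ at $x^0$.

A *block* $g$ is a wall or a gate. It has a site $t_g$ and $Q_g$ constraints, where $Q_g=1$ for a wall and $Q_g\le3K\omega_g$ for a gate. Write $\gamma_g=\gamma(t_g)$. Each constraint $j$ of the block has the form

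$$x_j=a_jw_g+b_j\gamma_g+\text{const},\qquad b_j\ge0,$$

with $a_j=0$ for a wall. Define the *loads*

$$N_g=\sum_{j\in g}\frac{b_j}{x_j},\qquad N=\sum_gN_g,$$

and, for a gate, $R_g=\sum_{j\in g}a_j/x_j$. Stationarity in $v$ and $w_g$ shows that $N=F$ and $R_g=0$ at $x^0$.

For a step, put $\pi_j=(\beta-h_j)/x_j$ and

$$\Pi_g=\sum_{j\in g}b_j\pi_j,\qquad E_g=\sum_{j\in g}\frac{b_jh_j^2}{x_j^+}\ge0 .$$

The quantity $E_g$ is the linearization error of the load.

A wall is *remote* at a point if $\gamma_g\ge1/(2K^2)$. A gate is remote if $\gamma_g\ge6\omega_g^2$.

**[Lemma 1]**

*For a step from a point with $0\le u\le1/4$, and with $\kappa_0=W/(U-u)^2\le 2F$,*

$$N_g^+=(1-\beta)N_g+\Pi_g+E_g, \tag{3.6}$$

$$\sum_g\Pi_g\ge\beta F, \tag{3.7}$$

$$2\sum_g(t_g-t)\Pi_g+\kappa_0\Delta u\ge8\beta F\qquad(-1\le t\le1). \tag{3.8}$$

*There are numbers $\varphi_g$ and $\kappa_g\ge0$, depending only on the starting point, such that*

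$$\Pi_g=\beta\varphi_g-\kappa_g\Delta\gamma_g,\qquad \varphi_g^2\le Q_g\kappa_g,\qquad \sum_{j\in g}h_j^2\le\beta^2Q_g+\kappa_g(\Delta\gamma_g)^2. \tag{3.9}$$

*For a wall, $\kappa_g=x_j^{-2}$. For a remote block,*

$$N_g\le2Q_g/\gamma_g,\qquad|\varphi_g|\le2Q_g/\gamma_g,\qquad\kappa_g\le4Q_g/\gamma_g^2. \tag{3.10}$$

*Proof.* See Appendix 1.

A grid point $t^*$ is *clear* if $|t^*-t_g|\ge8\omega_g$ for every gate with $t_g\ne t^*$. When $t^*$ is given, we write $d_g=|t_g-t^*|$. We put $\omega^*=\omega_g$ if $t^*$ is the site of a gate $g$, and $\omega^*=0$ otherwise.

**[Lemma 2]**

*Let $t^*$ be clear. A block with $d_g>0$ and $\gamma_g\ge d_g^2/2$ is remote. For $r\ge\max\{1/(2K),\omega^*\}$,*

$$\sum_{d_g\le r}Q_g\le8Kr,\qquad\sum_{d_g>r}\frac{Q_g}{d_g}\le CKH,\qquad\sum_{d_g>r}\frac{Q_g}{d_g^{\,l}}\le\frac{CK}{r^{l-1}}\quad(l=2,3).$$

*Proof.* The first assertion follows from the definitions.

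The walls with $d_g\le r$ number at most $4Kr$, and a gate at $t^*$ contributes at most $3Kr$. The other gates of level $i$ contribute only if $8\omega_i\le r$. They then contribute at most $3K\omega_i(1+r/(D\omega_i))$, and the sum of these terms over $i$ is at most $Kr$. This proves the first bound. The other two follow by summing over dyadic ranges of $d_g\le2$. Q.E.D.

The next lemma shows in particular that the path cannot cross backward a clear point that is not the site of a gate.

**[Lemma 3]**

*Let $t^*\in[0,1/4]$ be clear. Consider a step from a point with $0\le u\le1/4$, $\del<1/4$ and $r:=\sqrt{\gamma(t^*)}\ge\omega^*$. Then*

$$\Delta u\ge-\beta|u-t^*|/10, \tag{3.11}$$

$$\Delta\gamma(t^*)\le C(\beta r^2+r|\Delta u|). \tag{3.12}$$

*Proof.* See Appendix 2.

**[Lemma 4]**

*Until the path first reaches $u=1/4$, it satisfies $u\ge0$, $N\ge F$ and $\delta<1/4$.*

*Proof.* We use induction over the steps. By (3.6) and (3.7), the inequality $N\ge F$ is preserved. The point $0$ is clear and is not the site of a gate, so (3.11) preserves $u\ge0$. If $\delta\ge1/4$ at some point, all blocks are remote there, and (3.10) gives $N\le32K<F$. This is a contradiction. Q.E.D.

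From now on we consider only this initial part of the path. The next two lemmas say that a gate is undisturbed until the path approaches it, and that passing it quickly creates a large error.

**[Lemma 5]**

*Let $g$ be a gate whose site $t_g\in[0,1/4]$ is clear. Suppose that $u\le t_g-C\omega_g$ at all iterates up to $x^k$, where $C$ is a sufficiently large absolute constant. Then $|R_g|\le q^2/2000$ at $x^k$.*

*Proof.* See Appendix 4.

**[Lemma 6]**

*There is an absolute constant $C_0$ with the following property. Suppose that a gate of width $\omega$ has $\gamma_g\ge\omega^2/2$ and $|R_g|\le q^2/2000$ at some iterate. Suppose also that, within at most $q^2/C_0$ further steps, the path reaches a point where*

$$\gamma_g\le3\omega^2/8\qquad\text{or}\qquad N_g>6K/\omega .$$

*Then the sum of $E_g$ over these steps is at least $10^{-7}K/\omega$.*

*Proof.* See Appendix 5.

We now combine the levels.

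**[Lemma 7]**

*Let $C_3=32M\max\{C_0,\,2\cdot4^{i_0}\}$. The path does not reach $u=1/4$ within $K/(C_3D)$ steps.*

*Proof.* Suppose that it does so within $\bar k\le K/(C_3D)$ steps. Let $T(t)$ be the first time at which $u=t$, and let $k(t)$ be the number of iterates strictly before $T(t)$.

*(a) Choice of a point.* We claim that some grid point $u^*\in[1/8,1/4]$ satisfies

$$|u^*-t_g|\ge1000\,\omega_g\quad\text{for all gates }g, \tag{3.13}$$

$$k(u^*)-k(t)\le32\bar k\,(u^*-t)\quad\text{for all grid points }0\le t<u^*. \tag{3.14}$$

At most $K(125H/D+6000\omega_{i_1})\le K/50$ grid points of the interval violate (3.13).

To count the violations of (3.14), take the rightmost violating point and the interval $(t,u^*]$ that witnesses the violation. Repeat with the points that are at most $t$. The resulting intervals are disjoint and cover all violating points. Their total length is at most $1/32$, since $k(\cdot)$ increases by at most $\bar k$ in total. Thus there are at most $K/32$ violating points, and the claim follows.

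The *window of level $i$* is the part of the path from $T(u^*-\Lambda_i)$ to $T(u^*)$. By (3.14), the number of its iterates before $T(u^*)$ is at most

$$32\bar kMD\omega_i\le 4^i/\max\{C_0,\,2\cdot4^{i_0}\}. \tag{3.15}$$

We prove by descending induction that

$$N\ge C_1K/\omega_i\quad\text{throughout the window of level }i. \tag{3.16}$$

For $i=i_1$, this follows from (3.3) and Lemma 4. Assume (3.16) for some level $i$, and write $\omega=\omega_i$ and $\Lambda=\Lambda_i$.

*(b) The window stays close to the parabola $\delta=0$.* Let $\mathcal G$ be the set of gates with $\omega_g\le\Lambda/400$ and $|t_g-u^*|\le3\Lambda$. By (3.13), every other gate has its site at distance at least $8\omega_g$ from $[u^*-2\Lambda,u^*]$. Moreover,

$$\sum_{g\in\mathcal G}\omega_g\le\frac43\cdot\frac{\Lambda}{400}+\frac{3\Lambda H}{D}\le\frac{\Lambda}{250}. \tag{3.17}$$

A gate $g$ is at distance less than $8\omega_g$ from at most $16K\omega_g$ grid points. Hence $[u^*-2\Lambda,u^*-\Lambda]$ contains a clear point that is not the site of a gate. Applying (3.11) at that point, we obtain

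$$u^*-2\Lambda\le u\le u^*\quad\text{in the window}. \tag{3.18}$$

Suppose that $\delta\ge(\Lambda/100)^2$ at some point of the window. Then all blocks are remote there. Lemma 2 with $t^*=u^*$, together with (3.10), gives $N\le CK/\Lambda$. This contradicts (3.16), because $\Lambda=MD\omega$ and $D$ is large. Therefore

$$0<\delta<(\Lambda/100)^2\quad\text{in the window}. \tag{3.19}$$

At the midpoint of a straight piece of the path, $\delta$ exceeds the mean of its end values by $(\Delta u)^2/4$. So every straight piece in the window has $|\Delta u|\le\Lambda/50$. In particular, the window contains an iterate before $T(u^*)$.

For $i=i_0$, this contradicts (3.15). It therefore suffices to prove (3.16) for level $i-1$ when $i>i_0$.

Let $\hat x$ be the first iterate in the window. Up to $\hat x$, the whole path has $u\le u^*-0.98\Lambda$.

*(c) Many gates create errors.* The interval $[u^*-0.9\Lambda,\,u^*-0.4\Lambda]$ contains at least $M/4-1$ sites of level $i$. Such a site can fail to be clear only because of a gate $g'\in\mathcal G$ of a higher level.

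The level $i$ sites lie at odd multiples of $D\omega$ from $t_{g'}$. So at most $16\omega_{g'}/(D\omega)$ of them fail because of $g'$. By (3.17), at most $0.064M$ fail in total, and at least $M/8$ are clear.

Let $g$ be a level $i$ gate at one of these clear sites. At $\hat x$ we have $\gamma_g\ge\omega^2/2$. Since $0.08\Lambda/\omega=0.08MD$ is large, Lemma 5 gives $|R_g|\le q^2/2000$ at $\hat x$.

At time $T(t_g)$ we have $u=t_g$ and $\gamma_g=\delta$. If $\delta>3\omega^2/8$, then all other blocks are remote, and Lemma 2 with $t^*=t_g$ gives

$$N-N_g\le\sum_{g'}\frac{2Q_{g'}}{\delta+d_{g'}^2}\le\frac{CK}{\omega}.$$

For large $C_1$, (3.16) then implies $N_g>6K/\omega$. Thus one of the two alternatives of Lemma 6 holds at $T(t_g)$, and (3.15) bounds the number of steps as required.

The step containing $T(t_g)$ ends before $u$ exceeds $u^*-0.38\Lambda$. Consequently, the steps from $\hat x$ that are completed before $T(u^*-\Lambda/4)$ satisfy

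$$\sum_{\text{steps}}\ \sum_{g:\,|t_g-u^*|\le\Lambda}E_g\ \ge\ 10^{-7}\,\frac{MK}{8\omega}. \tag{3.20}$$

*(d) The errors keep the load high.* Take $t^*=u^*$ and $t_0=u^*-13\Lambda$. Define

$$Y=\sum_{d_g\le12\Lambda}(t_g-t_0)N_g .$$

The weights lie in $[\Lambda,25\Lambda]$, so $0\le Y\le25\Lambda N$.

Consider a step within the window. Write $\Gamma=\gamma(u^*)$, so that $\Gamma\le9\Lambda^2$, and put

$$J=|\Delta u|/\Lambda+|\Delta\Gamma|/\Lambda^2 .$$

By (3.18), a block with $d_g>12\Lambda$ has $\gamma_g\ge d_g^2/2$, so it is remote. Also $|\Delta\gamma_g|\le|\Delta\Gamma|+2d_g|\Delta u|$. Hence (3.9), (3.10) and Lemma 2 give

$$\sum_{d_g>12\Lambda}|t_g-t_0|\,|\Pi_g|\le C(\beta KH+KJ).$$

We combine this with (3.6), with (3.8) at $t=t_0$, and with (3.3). Since $CKH\le F$, we obtain

$$Y^+\ge(1-\beta)Y+3\beta F-SJ+\Lambda\sum_{d_g\le12\Lambda}E_g,\qquad S=CC_1MDK. \tag{3.21}$$

Next, Lemma 3 gives

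$$|\Delta u|\le\Delta u+\beta\Lambda,\qquad|\Delta\Gamma|\le-\Delta\Gamma+C(\beta\Lambda^2+\Lambda|\Delta u|).$$

So $J\le\Delta G+C\beta$ for a function $G=Cu/\Lambda-\Gamma/\Lambda^2+\text{const}$. We choose the additive constant so that $0\le G\le C$ in the window.

Let $Z=Y+SG\ge0$. For large $C_2$ we have $CS\le F$, and (3.21) becomes

$$Z^+\ge(1-\beta)Z+2\beta F+\Lambda\sum_{d_g\le12\Lambda}E_g .$$

Because $0\le\beta\le1$, the quantity $\min\{Z,2F\}$ increases in each step by at least the last term, until it reaches $2F$. It never decreases.

For $C_2\ge M^2$ we have $F\ge M^2DK$. By (3.20), every point from $T(u^*-\Lambda/4)$ to $T(u^*)$ therefore satisfies

$$Y\ge10^{-7}M^2DK/8-CC_1MDK\ge10^{-8}M^2DK,$$

provided that $M$ is large in terms of $C_1$. At these points,

$$N\ge\frac{Y}{25\Lambda}\ge\frac{10^{-8}MK}{25\,\omega}\ge\frac{4C_1K}{\omega}=\frac{C_1K}{\omega_{i-1}},$$

again because $M$ is large. Since $\Lambda_{i-1}=\Lambda/4$, this is (3.16) for level $i-1$. Q.E.D.

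We can now prove the main result.

**[Theorem 1]**

*There are absolute constants $c_0,n_0>0$ with the following property. For every $0<\eta\le1$ and every $n$ with $\eta^2n\ge n_0$, there exist a linear program with $n$ variables and a value $\mu^0$ such that every run of Algorithm B satisfies, for all*

$$k\le c_0\,\frac{\eta^2n}{\ln^2(\eta^2n)},$$

*the two inequalities*

$$\|p(x^k,\mu)\|\ge1\qquad\text{for all }0<\mu\le\mu^0/(1+\eta), \tag{3.22}$$

$$c^Tx^k-z^{op}\ge(1-\eta/50)\,(c^Tx^0-z^{op}). \tag{3.23}$$

*Proof.* We use the Example. The ratio $K/D$ is of the order of $F/\ln^2F$. By Lemmas 4 and 7, the iterates in question have $0\le u<1/4$ and $0<\delta<1/4$. Thus

$$-\frac14\le c^Tx^k\le\frac{5}{16U},\qquad 0<c^Tx^0\le\frac1{64}. \tag{3.24}$$

The objective has decreased by at most $17/64$. By (3.5), $c^Tx^0-z^{op}\ge U-2\ge14/\eta$. This proves (3.23).

For (3.22), take $\beta=1$ and $\tau=1/\mu$, so that $h=-p$. The proof of (3.8) does not use $x^+>0$. If $\|p\|<1$, then all $\pi_j$ are positive, so all $\Pi_g$ are nonnegative. Inequality (3.8) with $t=1$ then gives $\kappa_0\Delta u\ge8F$, and hence $\Delta u\ge4$. The ballast alone now contributes $\kappa_0(\Delta u)^2\ge32F>1$ to $\|p\|^2$, a contradiction. Q.E.D.

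For Tone's algorithm we obtain the following consequences.

**[Corollary 1]**

*Let the primal step lengths of Tone's algorithm be chosen in $(0,1]$ by any rule.*

*(i) Let $\rho=n+\nu\sqrt n$, and suppose that $\bar\nu=\min\{\nu,3\sqrt n\}$ exceeds a sufficiently large absolute constant. There are a linear program with $n$ variables and a starting primal-dual pair on its central trajectory such that the first $\Omega(\bar\nu^2/\ln^2\bar\nu)$ iterations are all primal steps. During these iterations, the duality gap stays above $1-\bar\nu/(300\sqrt n)$ times its initial value.*

*(ii) Let $\rho\ge n$ and $\underline z=z^{op}$, with $n$ sufficiently large. There are a linear program with $n$ variables and a starting point on its central trajectory from which $\Omega(n/\ln^2n)$ iterations are needed to reduce $c^Tx-z^{op}$ below $0.98$ times its initial value.*

*Proof.* (i) Use the Example with $\eta=\bar\nu/(3\sqrt n)$. Then $\rho\ge n(1+3\eta)$, and the initial lower bound is $\underline z=c^Tx^0-n\mu^0$, where $n\mu^0\ge48/\eta$. As long as (3.24) holds and $\underline z$ is unchanged, (2.3) gives

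$$\mu\le\frac{n\mu^0(1+\eta)}{n(1+3\eta)}\le\frac{\mu^0}{1+\eta}.$$

By induction, the run is a run of Algorithm B, and (3.22) excludes dual steps. The gap decreases by at most $17/64$, which is less than $\eta n\mu^0/100$.

(ii) Use the Example with $\eta=1$. By (3.5) and (3.24), $\mu\le17/n\le\mu^0/2$. The same induction applies, and (3.23) gives the result. Q.E.D.

## 4. Concluding Remarks

### 4.1 On the substitute function

The proof uses nothing about how a step length is selected. Theorem 1 therefore covers backtracking from the full step, fraction-to-the-boundary rules capped at one, and exact minimization of any function over $(0,1]$. The explicit step $\bar\beta$ attains $O(\eta^2n)$. For recentering, no such rule improves on this worst-case bound by more than $O(\ln^2(\eta^2n))$.

### 4.2 On the choice of $\rho$

For $\rho=\theta n$ with a fixed $\theta>1$, Corollary 1(i) gives $\Omega(n/\ln^2n)$ iterations for a fixed fractional reduction of the gap. The loss of a factor $\sqrt n$ noted in [13, Section 4.3] is thus real, up to $\ln^2n$, for every damping rule.

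### 4.3 On knowing the optimal value

Take the Example with $\eta=1$, $\rho=n+\sqrt n$ and the step $\bar\beta$.

Suppose first that the algorithm starts with the lower bound given by the central dual solution. By [13], each iteration lowers $\rho\ln(x^Ts)-\sum_j\ln(x_js_j)$ by at least $0.04$, where $s$ is the dual slack. The initial duality gap is at most $64$, and $c^Tx^0-z^{op}\ge14$. So $c^Tx-z^{op}$ is halved in $O(\sqrt n)$ iterations.

If the algorithm is instead given $z^{op}$, Corollary 1(ii) shows that it needs $\Omega(n/\ln^2n)$ iterations. A better lower bound can therefore make it slower by a factor of nearly $\sqrt n$.

### 4.4 On what remains open

The restriction $\beta\le1$ is used in the proof, so an unrestricted line search such as (3.8) of [13] is covered only when it returns a step of at most one. Theorem 1 also concerns a single reduction of the barrier parameter. We have not shown that the same cost can be forced in each of many successive reductions, or that the factor $\ln^2n$ can be removed.

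## Appendix

### Appendix 1. (Proof of Lemma 1)

By (3.2), the vector $\beta e-h-\tau Xc$ is orthogonal to the null space of $AX$. In terms of the free variables, this says

$$\sum_j\pi_j\nabla x_j=\tau\nabla(v/U-u). \tag{A1}$$

From $x_j^+=x_j(1+h_j)$ we get

$$\frac1{x_j^+}=\frac{1-\beta}{x_j}+\pi_j+\frac{h_j^2}{x_j^+}, \tag{A2}$$

which gives (3.6).

The $v$ component of (A1) is $\sum_g\Pi_g=\tau/U$, which gives (3.7). Combining it with the $u$ component, we obtain

$$2\sum_g(t_g-t)\Pi_g+\kappa_0\Delta u=\tau\left(1-\frac{2t}U\right)-\frac{\beta W}{U-u}.$$

The right-hand side is at least

$$\frac{\beta W}U\Big[(1+\eta)\Big(1-\frac\eta8\Big)-\Big(1+\frac\eta4\Big)\Big]\ge\frac{\beta W\eta}{2U}=8\beta F.$$

This is (3.8).

Now restrict all vectors to one block. Let $\bar a=(a_j/x_j)$ and $\bar b=(b_j/x_j)$, and let $P$ be the orthogonal projection onto $\bar a^\perp$. We have $h=\bar a\,\Delta w_g+\bar b\,\Delta\gamma_g$. The $w_g$ component of (A1) says $\bar a^T(\beta e-h)=0$, which also holds trivially for a wall. Hence

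$$h=\beta(I-P)e+\Delta\gamma_g\,P\bar b .$$

Since $\Pi_g=\bar b^T(\beta e-h)$, the relations (3.9) hold with $\varphi_g=e^TP\bar b$ and $\kappa_g=\|P\bar b\|^2$.

A remote wall has $x_j\ge\gamma_g/2$. For a blade of a remote gate, $w>-2$ and $\lambda\ge1/2$ give

$$x_j\ge\lambda(2\gamma_g/\omega^2-6)\ge\lambda\gamma_g/\omega^2, \tag{A3}$$

while $b_j=2\lambda/\omega^2$. The other constraints of a gate have $b_j=0$. Thus $b_j/x_j\le2/\gamma_g$ in a remote block, and (3.10) follows. Q.E.D.

### Appendix 2. (Proof of Lemma 3)

We have $1/(2K)\le r<1$ and $|u-t^*|\le r$. A block with $d_g>4r$ has $\gamma_g\ge d_g^2/2$, so it is remote. Put

$$\kappa=\sum_g\kappa_g,\qquad\hat t=\frac1\kappa\sum_g\kappa_gt_g,\qquad V=\sum_g\kappa_g(t_g-\hat t)^2 .$$

At least $Kr$ walls have $d_g\le r$, and each of them has $x_j\le5r^2$. So $\kappa\ge K/(25r^3)$. By (3.10) and Lemma 2,

$$|\hat t-t^*|\le4r+\frac{CK}{\kappa r^2}\le Cr .$$

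We apply the Cauchy–Schwarz inequality and (3.9) to the blocks with $d_g\le4r$, and (3.10) to the others. With Lemma 2, this gives

$$\sum_g|\varphi_g|\le C\sqrt{Kr\kappa},\qquad\sum_g|\varphi_g(t_g-\hat t)|\le C\sqrt{KrV}+CKH .$$

The function $\Delta\gamma(t)=\Delta v-2t\,\Delta u$ is affine in $t$. Hence (3.7) and (3.9) imply

$$\kappa\,\Delta\gamma(\hat t)\le\beta\sum_g\varphi_g,$$

so that $\Delta\gamma(\hat t)\le C\beta r^2$. Since $|\hat t-t^*|\le Cr$, we obtain (3.12).

Similarly, (3.8) with $t=\hat t$ and the bound $CKH\le F$ give

$$(4V+\kappa_0)\Delta u\ge\beta\big(F-C\sqrt{KrV}\big).$$

For (3.11) we may assume $\Delta u<0$. Then $\sqrt{KrV}>F/C$, and

$$|\Delta u|\le C\beta\sqrt{Kr/V}\le C\beta Kr/F\le\beta r/100. \tag{A4}$$

Suppose that $|u-t^*|\le r/10$. Then

$$\gamma_g=r^2-2(t_g-t^*)(u-t^*)+d_g^2\ge0.9\,(r^2+d_g^2),$$

so all blocks with $d_g>0$ are remote. Lemma 2 gives $V\le\sum_g\kappa_gd_g^2\le CK/r$, which contradicts $\sqrt{KrV}>F/C$. Therefore $r<10|u-t^*|$, and (A4) implies (3.11). Q.E.D.

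### Appendix 3.

Fix a gate, and omit its index. With sums taken over its blades, define

$$B=\sum\frac1{x_j},\qquad\varepsilon=\sum\frac{h_j^2}{x_j^+}.$$

Then

$$R=B-\frac{2q^2w}{4-w^2},\qquad N_g\le\frac{2B}{\omega^2},\qquad\varepsilon\le\omega^2E_g. \tag{A5}$$

**[Lemma 8]**

*If $|R|\le q^2/1000$, then $|w|<3/2$ and $B\le3q^2$. If, in addition, a step has $\varepsilon\le q^2/1000$, then*

$$|R^+|\le(1-\beta/2)|R|+900\,\varepsilon .$$

*Proof.* If $w\le-3/2$, then $R\ge12q^2/7$. If $w\ge3/2$, then every blade has $x_j\ge w-1\ge1/2$, because $\zeta<1$. In that case $R\le2q-12q^2/7<-q^2$. Hence $|w|<3/2$, and (A5) gives $B\le3q^2$.

Let $\sigma=\sum h_j/x_j$, again summed over the blades. The $w$ component of (A1) is

$$q^2\big[(2+w)^{-2}+(2-w)^{-2}\big]\Delta w=\beta R-\sigma ,$$

and the bracket is at least $1/2$. The Cauchy–Schwarz inequality gives $\sigma^2\le\varepsilon(B+\sigma)$, so $\sigma^2\le2\varepsilon B+\varepsilon^2\le7q^2\varepsilon$. Therefore

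$$(\Delta w)^2\le8\beta^2R^2/q^4+56\,\varepsilon/q^2\le1/16 .$$

It follows that $2\pm w\ge1/2$ and $2\pm w^+\ge1/4$.

Multiply (A2) by $a_j$ and sum over the gate. The terms $a_j\pi_j$ sum to zero. The error terms of the constraints $2+w\ge0$ and $2-w\ge0$ have opposite signs, and each group contributes at most $16q^2(\Delta w)^2$ in absolute value. Hence

$$|R^+|\le(1-\beta)|R|+\varepsilon+128\beta^2R^2/q^2+896\,\varepsilon ,$$

which gives the assertion. Q.E.D.

### Appendix 4. (Proof of Lemma 5)

Write $\gamma=\gamma_g$ and $d=t_g-u$. Let $d_0$ be the least value of $d$ at the iterates up to $x^k$, and put $\chi=\omega^2/d_0^2$. By assumption, $\chi$ is smaller than any absolute constant we need. Since $\gamma\ge d^2$, the gate is remote at these iterates.

By (A3), (3.9) and (3.10), each step up to $x^k$ satisfies

$$\varepsilon\le6q^2\omega^2\left[\frac{\beta^2}{\gamma^+}+\frac{4(\Delta\gamma)^2}{\gamma^2\gamma^+}\right].$$

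We use the identity

$$\frac{(\Delta\gamma)^2}{\gamma^2\gamma^+}=\Delta\Big(\frac1\gamma\Big)+\frac{\Delta\gamma}{\gamma^2}.$$

Lemma 3 with $t^*=t_g$ gives

$$\frac{\Delta\gamma}{\gamma^2}\le C\Big(\frac\beta{d^2}+\frac{|\Delta u|}{d^3}\Big),\qquad|\Delta u|\le\Delta u+\frac{\beta d}5 .$$

By convexity, $2\Delta u/d^3\le\Delta(d^{-2})$. Combining these inequalities, we obtain

$$\varepsilon\le q^2(\Delta\Psi+C\beta\chi),\qquad\Psi=\frac{24\omega^2}\gamma+\frac{C\omega^2}{d^2},\qquad0\le\Psi\le C\chi .$$

In particular, $\varepsilon\le q^2/1000$.

Put $\Phi=|R|/q^2-900\Psi$. As long as $|R|\le q^2/1000$, Lemma 8 gives

$$\Phi^+\le(1-\beta/2)\Phi+C\beta\chi .$$

Initially $R=0$, so $\Phi\le0$. By induction, $\Phi\le2C\chi$ at all iterates up to $x^k$, and hence $|R|\le q^2/2000$ at each of them. Q.E.D.

### Appendix 5. (Proof of Lemma 6)

Suppose that the sum of $E_g$ is less than $10^{-7}K/\omega$. By (A5), the sum of $\varepsilon$ over the steps is less than $10^{-7}q^2$.

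An initial part of a step has no larger $\varepsilon$ than the whole step, because $h^2/(1+h)$ increases as $h>-1$ moves away from zero. By Lemma 8, we therefore have $|R|\le q^2/1000$ and $B\le3q^2$ at every point of these steps. Then $N_g\le6K/\omega$, so the first alternative must occur. That is, $\zeta$ moves from a value at most $1/2$ to a value at least $5/8$.

Take a subpath on which $\zeta$ runs from $1/2$ to $5/8$ without leaving this interval. Put $\xi=w-\zeta^2$. The slacks of the blades are

$$x_j=\xi+(\lambda-\zeta)^2 .$$

Some $\lambda$ lies within $1/(2q)$ of $\zeta$, so $\xi>-1/(4q^2)$ and $w\ge1/5$. By (A5), $B\ge q^2/11$.

On the other hand, if $\xi\ge q^{-2}$, comparison with an integral gives

$$B\le\frac2\xi+\frac{2\pi q}{\sqrt\xi}\le\frac{9q}{\sqrt\xi}.$$

Consequently,

$$-\frac1{4q^2}<\xi\le\frac{10^4}{q^2}\quad\text{on the subpath}. \tag{A6}$$

At the midpoint of a straight piece, $\xi$ exceeds the mean of its end values by $(\Delta\zeta)^2/4$. Thus every straight piece of the subpath has $|\Delta\zeta|\le C/q$. All pieces except the first and last are complete steps. Since $q\ge2^{i_0}$ is large, these complete steps satisfy $\sum|\Delta\zeta|\ge1/16$.

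For one such step, choose two consecutive values of $\lambda$ within $1/q$ of the initial $\zeta$. By (A6), both slacks are at most $C/q^2$ at both ends of the step. By (3.4), their changes differ by exactly $|\Delta\zeta|/q$, so one of them changes by at least $|\Delta\zeta|/(2q)$. Hence

$$\varepsilon\ge\frac{(\Delta x_j)^2}{x_j^2x_j^+}\ge\frac{q^4(\Delta\zeta)^2}C .$$

There are at most $q^2/C_0$ steps. The Cauchy–Schwarz inequality now gives $\sum\varepsilon\ge C_0q^2/C$. For sufficiently large $C_0$, this is a contradiction. Q.E.D.
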